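# Hierarchical k-Median Beyond Trees: One Near-Optimal Ordering for Every Electrical Network

Claude

*Autonomous unpublished manuscript*

## Abstract

On a restricted hierarchically separated tree, a single ordering of the points solves $k$-median for every $k$. We prove a constant-factor version of this fact for every electrical network, where a client pays its effective resistance to the set of centers. Every connected graph with positive edge and vertex weights has a vertex ordering in which, for all $k$ simultaneously, the first $k$ vertices cost at most $C\sum_{i>k}1/\lambda_i$. Here $C$ is an absolute constant and the $\lambda_i$ are the eigenvalues of the vertex-weighted Laplacian. No $k$ vertices cost less than this sum.

More generally, suppose that the inverse of a positive definite matrix is a sum of squares of linear forms in at most two variables each. Then one Cholesky pivot order is within a constant factor of the truncated eigendecomposition, in trace norm, at every rank. With three variables the statement is false: every order can lose a factor $\Omega(\sqrt n)$, even when each rank on its own has a constant-factor solution. The orderings are found in expected polynomial time in exact arithmetic.

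## 1 Introduction

A hierarchical clustering commits to its centers before the number of clusters is known. The centers are listed in one order, and each prefix is compared with the best solution of the same size. Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler and Svensson [1] showed that on a restricted hierarchically separated tree (RHST) this commitment is free, because the greedy order is optimal for all $k$. Their parallel algorithm for Euclidean inputs is built on this fact.

There are two natural ways to pass from trees to general graphs. If edge weights are lengths, we get metric $k$-median, for which constant-factor orderings are classical [2, 3, 4]. If they are resistances, we get the *electrical $k$-median* problem: choose a set $S$ of $k$ vertices minimizing
$$\mathrm{COST}(S)=\sum_v w_v\,R_{\mathrm{eff}}(v,S).$$
Here $w_v$ is the weight of $v$, and $R_{\mathrm{eff}}(v,S)$ is the effective resistance between $v$ and the set $S$ contracted to one vertex. On the leaves of an RHST the two objectives agree within a factor of two, since all the current from a leaf must climb to its lowest ancestor that has a center below it.

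The electrical objective appears in leader selection [6], group centrality [7], observation of Gaussian free fields [8], and Nyström approximation of inverse Laplacians [9]. It is NP-hard to minimize [8].

The known routes to a good ordering fail for it, already on a star with $m$ unit edges.

- With unit weights, the greedy algorithm opens the hub first. At $k=m$ it pays $1$, while opening all the leaves costs $1/m$.
- The framework of [3, 4] needs any fine solution to contain a coarse solution that costs a constant times the fine cost plus the coarse optimum. Give the hub weight $m^2$. The set of all leaves costs $m$ and the hub alone costs $m$, but any single leaf costs more than $m^2$.

Linear algebra gives a factor $k+1$ for one value of $k$ at a time [10]. Better factors are known with extra centers [11] or under assumptions on the spectrum [12]. To our knowledge, no constant factor for all $k$ simultaneously was known on general networks.

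**Our Results.** Let $L$ be the Laplacian of a connected graph, let $W=\mathrm{diag}(w)$ with $w>0$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $W^{-1/2}LW^{-1/2}$. We construct an ordering whose prefixes $S_k$ satisfy
$$\sum_{i>k}\frac1{\lambda_i}\;\le\;\min_{|S|=k}\mathrm{COST}(S)\;\le\;\mathrm{COST}(S_k)\;\le\;C\sum_{i>k}\frac1{\lambda_i}\qquad\text{for all }1\le k\le n,$$
where $C$ is an absolute constant (Theorem 5.1). Thus the first $k$ vertices of one fixed list are as good, up to a constant, as the first $k$ eigenvectors. No extra centers are used, and the guarantee holds on every run.

**Properties, extensions and limitations.** *Rank-revealing pivot orders.* A matrix has *factor width* at most $r$ if its quadratic form is a sum of squares of linear forms in at most $r$ variables each. Our result extends to every positive definite matrix whose inverse has factor width at most two (Theorem 5.2). This covers diagonally dominant matrices with arbitrary signs, for which the objective need not even be supermodular [13].

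*Sharpness.* At factor width three, every ordering can lose $\Omega(\sqrt n)$ against the best subset of the same size (Theorem 5.3). In our example each level on its own has a constant-factor solution, so the obstruction comes from nesting.

*A single level.* For any positive definite matrix, the gap between $k$ columns and $k$ eigenvectors is $O(\gamma^2)$. Here $\gamma$ is the worst gap for discarding one column from a reweighted principal submatrix (Theorem 3.1).

*Techniques.* We build the ordering from its end. Moving all the weight onto the current centers raises each inverse eigenvalue by at most twice the maximum hitting time of those centers. We keep this hitting time small with a few spare centers. We then schedule the phases so that the error inherited from earlier phases is halved in every round.

*Limitations.* The constant $C$ is very large and we have not optimized it. The algorithm is sequential, and we claim neither near-linear work nor a bound in the MPC model. It does not improve the known ratios for Euclidean $k$-median.

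Appendix A discusses further related work and the origin of our tools.

## 2 Preliminaries

An *instance* is a positive definite matrix $Q$, indexed by a set $V$ of size $n$, together with weights $w>0$. Let $W=\mathrm{diag}(w)$ and $K=Q^{-1}$. We view $K$ as the Gram matrix of vectors $(a_v)_{v\in V}$. Absolute values of vectors and matrices, and products and squares of vectors, are taken entrywise. We write $\mathrm{Diag}(M)$ for the diagonal part of $M$.

For $S\subseteq V$ let
$$H_S=K_{VS}K_{SS}^{-1},\qquad G_S=K-H_SK_{SV}.$$
Row $v$ of $H_S$ lists the coefficients of the projection of $a_v$ onto the span of $\{a_s:s\in S\}$. The matrix $G_S$ is the Gram matrix of the residuals. It equals the inverse of the submatrix of $Q$ on $V\setminus S$, padded with zeros. Define
$$\mathrm{COST}(S)=\sum_v w_vG_S(v,v),\qquad \mathrm{HIT}(S)=\max_v\,(|G_S|w)(v).$$
The cost does not increase when $S$ grows.

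The second description of $G_S$ also makes sense for the Laplacian of a connected graph with conductances $c_{xy}$, provided $S\neq\emptyset$. In that case $G_S(v,v)=R_{\mathrm{eff}}(v,S)$. Moreover, $\mathrm{HIT}(S)$ is the maximum expected time to reach $S$ for the walk that jumps from $x$ to $y$ at rate $c_{xy}/w_x$.

**The spectrum.** Let $\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $W^{1/2}KW^{1/2}$. For $0\le k\le n$ put
$$T(k)=\sum_{i>k}\mu_i,\qquad \sigma(k)=\min_{0\le j\le k}\frac{T(j)}{k-j+1}.$$
The function $T$ is convex and strictly decreasing. The function $\sigma$ is nonincreasing, and $\sigma(k)\le T(k)$. Eigenvalue interlacing gives $\mathrm{COST}(S)\ge T(|S|)$.

**Reduced instances.** For $N\subseteq V$, the *instance reduced to $N$* has matrix and weights
$$Q^N=K_{NN}^{-1}=H_N^\top QH_N,\qquad w^N=|H_N|^\top w.$$
A superscript $N$ marks quantities of this instance. For $S\subseteq N$, projecting in two steps gives
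$$G_S=G_N+H_NG^N_SH_N^\top=G_N+H_N(G_S)_{NV}.\tag{1}$$
Taking $N=S+v$ with $v\notin S$, we get
$$G_S(y,v)=H_{S+v}(y,v)\,G_S(v,v).\tag{2}$$

An instance is *dominant* if $Q_{xx}\ge\sum_{y\ne x}|Q_{xy}|$ for all $x$.

**Lemma 2.1** *In a dominant instance, every reduced instance is dominant and every row of $|H_N|$ sums to at most one. Moreover, $\mathrm{HIT}(S)\le\mathrm{COST}(S)\le(n-|S|)\,\mathrm{HIT}(S)$.*

*Proof.* Eliminate the elements of $V\setminus N$ one at a time. A step of Gaussian elimination preserves diagonal dominance. The interpolation coefficients $-Q_{vy}/Q_{vv}$ of such a step have absolute sum at most one, and $H_N$ is the product of the one-step interpolation matrices. This proves the first two claims.

By (2), $|G_S(y,v)|\le G_S(v,v)$, which gives the left inequality. The right one follows from $w_vG_S(v,v)\le(|G_S|w)(v)$. □

**Model of computation.** Inputs are rational. Polynomial time means a number of exact real operations, symmetric eigendecompositions included, that is polynomial in the input length.

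## 3 An Algorithm for a Single Level

Let $\gamma\ge1$ be the least number such that
$$Q^N\preceq\gamma\,\mathrm{Diag}(Q^N)\qquad\text{for all }N\subseteq V.$$
This number is unchanged by rescaling the vectors $a_v$. By Lemma 2.1, dominant instances have $\gamma\le2$.

The parameter measures the loss from discarding one element. Take a set $N$ attaining $\gamma$, and consider $Q^N$ with weights $Q^N_{xx}$. Every solution of size $|N|-1$ costs $1$, while the spectral lower bound is $1/\gamma$. We show that this case controls all the others.

**Theorem 3.1** *For every instance and every $0\le k<n$, there is a set $S$ of size $k$ with $\mathrm{COST}(S)\le160\gamma^2\,T(k)$. Given any upper bound on $\gamma$, a set with the corresponding guarantee can be found in polynomial time.*

We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form proved by Spielman and Srivastava (with their parameter $\epsilon=1/2$).

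**Lemma 3.2 ([17])** *Let $M$ be an $m\times m$ matrix with unit diagonal and $0\preceq M\preceq\gamma I$. In polynomial time one can find a set $D$ of at least $\lfloor m/(4\gamma)\rfloor$ indices with $M_{DD}\succeq I/4$.*

*Proof of Theorem 3.1.* Rescale so that $W=I$, and write $T=T(k)$. Let $E\succeq0$ be $K$ minus its best rank-$k$ approximation. Put $e_v=E_{vv}+T/n$, so that $\sum_ve_v=2T$, and let $\theta=16\gamma^2$.

**Local search.** Start from $N=\emptyset$. Add, delete or swap an element as long as doing so more than doubles
$$\det(K_{NN})\Big/\prod_{x\in N}(\theta e_x).$$
This quantity starts at $1$ and is at most $(n\mu_1/\mu_n)^n$, so there are polynomially many steps.

For the final $N$, write $H=H_N$. Let $r_x=1/Q^N_{xx}$ for $x\in N$, and $\rho_y=G_N(y,y)$ for $y\notin N$. Adding $y$ multiplies the determinant by $\rho_y$, deleting $x$ multiplies it by $1/r_x$, and swapping them multiplies it by $H_{yx}^2+\rho_y/r_x$. Hence
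$$\rho_y\le2\theta e_y,\qquad e_x\le 2r_x/\theta,\qquad H_{yx}^2e_x\le2e_y.\tag{3}$$
In particular $\mathrm{COST}(N)\le64\gamma^2T$. If $|N|\le k$, we pad $N$ arbitrarily and are done. Otherwise let $j=|N|-k\ge1$.

**A fractional set to discard.** The matrix $(Q^N)^{1/2}E_{NN}(Q^N)^{1/2}$ is positive semidefinite and differs from the identity by a matrix of rank at most $k$. Its trace is therefore at least $j$. Put $q_x=\gamma e_x/r_x$. The definition of $\gamma$ and (3) give
$$\sum_{x\in N}q_x\ge\mathrm{tr}(Q^NE_{NN})\ge j,\qquad q_x\le\frac1{8\gamma}.\tag{4}$$

**Its cost.** Fix $y\notin N$ and put $b_x=H_{yx}^2r_x/\rho_y$. By block inversion,
$$Q^{N+y}_{yy}=\frac1{\rho_y},\qquad Q^{N+y}_{yx}=-\frac{H_{yx}}{\rho_y},\qquad Q^{N+y}_{xx}=\frac1{r_x}+\frac{H_{yx}^2}{\rho_y}.$$
Let $P$ be $Q^{N+y}$ rescaled to unit diagonal. Since $0\preceq P\preceq\gamma I$, we have $(P^2)_{yy}\le\gamma$. This reads
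$$1+\sum_{x\in N} \frac{b_x}{1+b_x}\le\gamma.$$
By (3), $H_{yx}^2e_x/e_y\le\min\{2,4b_x\}\le 6b_x/(1+b_x)$. Thus $\sum_xH_{yx}^2e_x\le6\gamma e_y$. The same bound is trivial for $y\in N$.

Let $M=H^\top H$ and $c_x=M_{xx}r_x$. Summing over all $y$ gives
$$\sum_{x\in N}c_xq_x=\gamma\sum_{x\in N}M_{xx}e_x\le12\gamma^2T.\tag{5}$$

**Rounding.** Let $U=\{x\in N:c_x\le24\gamma^2T/j\}$. By (4) and (5), $\sum_{x\in U}q_x\ge j/2$, and so $|U|\ge4\gamma j$. Apply Lemma 3.2 to $Q^N_{UU}$ rescaled to unit diagonal, and pass to a subset. We obtain $D\subseteq U$ with $|D|=j$ and $(Q^N_{DD})^{-1}\preceq4\,\mathrm{diag}(r_x)_{x\in D}$. For $S=N\setminus D$, identity (1) gives
$$\mathrm{COST}(S)=\mathrm{COST}(N)+\mathrm{tr}\big(M_{DD}(Q^N_{DD})^{-1}\big)\le64\gamma^2T+4\sum_{x\in D}c_x\le160\gamma^2T.\qquad\square$$

## 4 A Hierarchical Algorithm for Dominant Instances

All instances in this section are dominant. We fix the constants
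$$\alpha=640,\qquad\beta=1152,\qquad A=9\alpha\beta,\qquad\Lambda=4A^2.$$
Theorem 3.1 applies to every reduced instance with factor $\alpha$. Call a set $N$ *$x$-good* if
$$\mathrm{COST}(N)\le x\,T(|N|)\qquad\text{and}\qquad\mathrm{HIT}(N)\le x\,\sigma(|N|).$$

**Theorem 4.1** *Every dominant instance has an ordering all of whose prefixes are $22A^3$-good. It can be found in expected polynomial time.*

### 4.1 Reducing an Instance to Its Centers

The star in the introduction shows that a cheap set may contain no good coarser solution. The next lemma shows that a small hitting time rules this out.

**Lemma 4.2** *Let $S\subseteq N\subseteq V$ and $k\le|N|$. Then*

*(a) $\mathrm{COST}(S)\le\mathrm{COST}(N)+\mathrm{COST}^N(S)$;*

*(b) $\mathrm{HIT}(S)\le\mathrm{HIT}(N)+\mathrm{HIT}^N(S)$;*

*(c) $T^N(k)\le T(k)+2(|N|-k)\,\mathrm{HIT}(N)$.*

*Proof.* Write $H=H_N$. Lemma 2.1 and the Cauchy–Schwarz inequality give $(Hf)^2\le|H|f^2$ for every $f\in\mathbb R^N$. Hence $H^\top WH\preceq W^N$, and (a) follows from (1). Identity (1) also gives $|G_S|w\le|G_N|w+|H|\,|G^N_S|\,w^N$, which proves (b).

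For (c), put $c_{xy}=|Q_{xy}|$ and $s_{xy}=-\mathrm{sign}(Q_{xy})$ for $x\ne y$. Let $b_x=Q_{xx}-\sum_{y\neq x}c_{xy}\ge0$. Let $\bar Q$ have the diagonal of $Q$ and off-diagonal entries $-c_{xy}$. Fix $f\in\mathbb R^N$ and let $u=Hf$, so that $u=f$ on $N$ and $Qu=0$ outside $N$. Define
$$\Gamma(x)=\sum_{y\ne x}c_{xy}(u_x-s_{xy}u_y)^2+b_xu_x^2\ \ge 0.$$
Expanding the squares shows that
$$\Gamma=2u\cdot(Qu)-\bar Qu^2,\qquad\sum_x\Gamma(x)\le2u^\top Qu.$$

Fix $v\notin N$, and let $g$ be column $v$ of $G_N$. Then $g=0$ on $N$ and $Qg=\mathbf 1_v-\sum_{x\in N}H_{vx}\mathbf 1_x$. The triangle inequality gives
$$(\bar Q|g|)(y)\le|(Qg)(y)|=\mathbf 1_v(y)\quad\text{for }y\notin N,$$
$$(\bar Q|g|)(x)\le-|(Qg)(x)|=-|H_{vx}|\quad\text{for }x\in N.$$
The vectors $g$ and $Qu$ have disjoint supports, so
$$|g|^\top\Gamma=-(\bar Q|g|)^\top u^2\ \ge\ \sum_{x\in N}|H_{vx}|f_x^2-u_v^2.$$
For $v\in N$ both ends of this inequality are zero. Multiplying by $w_v$ and summing over $v$ yields
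$$f^\top W^Nf-u^\top Wu\le(|G_N|w)^\top\Gamma\le2\,\mathrm{HIT}(N)\,u^\top Qu.$$
The map $f\mapsto u$ is injective and $f^\top Q^Nf=u^\top Qu$. The Courant–Fischer theorem therefore gives $\mu^N_i\le\mu_i+2\,\mathrm{HIT}(N)$. Summing over $k<i\le|N|$ proves (c). □

### 4.2 Lowering the Hitting Time with Spare Centers

**Lemma 4.3** *Given $S\subsetneq V$, one can order $V\setminus S$ in expected polynomial time so that the following holds for every $0\le j\le n-|S|$. If $Y$ consists of $S$ and the first $j$ elements of the order, then $\mathrm{HIT}(Y)\le\beta\,\mathrm{COST}(S)/(j+1)$.*

*Proof.* For a vector $z\ge0$, write $\mathrm{COST}_z$ and $\mathrm{HIT}_z$ for the two quantities with $z$ in place of $w$.

**One sample.** Let $\lambda>0$, and suppose $R_z=\mathrm{COST}_z(S)>0$. Draw $X\subseteq V\setminus S$ from the determinantal distribution
$$\Pr(X)\propto\det\big((G_S)_{XX}\big)\prod_{x\in X}(z_x/\lambda).$$
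This takes polynomial time [21]. For $v\notin S\cup X$,
$$\Pr(X+v)=\Pr(X)\,(z_v/\lambda)\,G_{S\cup X}(v,v).$$
Summing over $X$ and $v$ gives $\mathbf E|X|\le R_z/\lambda$. Let $h=|G_{S\cup X}|z$. By the same identity, (2) and Lemma 2.1, every $y$ satisfies
$$\mathbf E\,h(y)=\lambda\,\mathbf E\sum_{v\in X}|H_{S\cup X}(y,v)|\le\lambda.$$
By Markov's inequality, with probability at least $1/3$ we have both
$$|X|\le3R_z/\lambda\qquad\text{and}\qquad\sum_yz_yG_S(y,y)h(y)\le3\lambda R_z.$$
We resample until both hold.

Let $N=\{y:h(y)\le12\lambda\}$, which contains $S\cup X$. Split $z=z'+z''$, with $z'$ supported on $N$ and $z''$ supported outside $N$. Then $\mathrm{COST}_{z''}(S)\le R_z/4$.

The columns of $G_N$ indexed by $N$ vanish. So the last form of (1) gives $|G_{S\cup X}|z'\le|H_N|\,(h|_N)$, and hence $\mathrm{HIT}_{z'}(S\cup X)\le12\lambda$. For any $Y\supseteq S\cup X$, identity (1) also gives $G_Y=G_{S\cup X}-H_Y(G_{S\cup X})_{YV}$. Therefore
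$$\mathrm{HIT}_{z'}(Y)\le24\lambda\qquad\text{for all }Y\supseteq S\cup X.$$

**Iteration.** Let $R=\mathrm{COST}(S)$. Start with $(z,\lambda)=(w,\lambda_0)$, and repeat the step above with $(z'',\lambda/2)$ until no weight remains. The support shrinks each time, so there are at most $n$ repetitions. The union of the samples has size at most
$$\sum_{i\ge0}\frac{3R\,4^{-i}}{\lambda_02^{-i}}=\frac{6R}{\lambda_0}.$$
The vectors $z'$ sum to $w$. Hence every $Y$ containing $S$ and this union has $\mathrm{HIT}(Y)\le\sum_i24\lambda_02^{-i}\le48\lambda_0$.

**The order.** For $t=0,\dots,\lceil\log_2n\rceil$, take $\lambda_0=6R/2^t$ and call the resulting union $X_t$. Then $|X_t|\le2^t$. List $X_0,X_1,\dots$, skipping repetitions, and then list the remaining elements.

For $j\ge1$, let $t$ be the largest integer with $2^{t+1}-1\le j$. The first $j$ elements contain $X_t$, and $2^t>(j+1)/4$. So $\mathrm{HIT}(Y)\le288R/2^t\le\beta R/(j+1)$. The case $j=0$ follows from Lemma 2.1. □

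### 4.3 One Phase

A phase shrinks the current set to a target size $t$. Throughout, $T$ and $\sigma$ refer to the original instance, and every reduction is computed from the original instance.

---

**Algorithm 1** PHASE$(N,t)$

**Input:** A set $N$ of size $\ell$ and a target $0\le t<\ell$

1. Let $k\ge0$ be the least integer with $T(k)\le2T(t)$.
2. Apply Theorem 3.1 to the instance reduced to $N$, obtaining $S_k\subseteq N$ of size $k$.
3. Order $N\setminus S_k$ by applying Lemma 4.3 to the same reduced instance.
4. For $k\le p\le\ell$, let $S_p$ consist of $S_k$ and the first $p-k$ elements of this order.

**Output:** $S_t\subset S_{t+1}\subset\dots\subset S_\ell=N$

---

We compare $T$ with the linear function
$$F_\ell(p)=T(\ell)+\sigma(\ell)(\ell-p),\qquad 0\le p\le\ell.$$
Each of its two terms is at most $T(p)$, so $F_\ell(p)\le2T(p)$. The next lemma has two parts. A phase damps the inherited error when $T(t)$ is much larger than $F_\ell(t)$. It serves all intermediate sizes when the two are comparable.

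**Lemma 4.4** *Let $N$ be $x$-good, and put $F=F_\ell(t)$.*

*(a) The set $S_t$ is $A\,(1+xF/T(t))$-good.*

*(b) If $T(t)\le\Lambda F$, then $S_p$ is $A(\Lambda+3x)$-good for every $t<p<\ell$.*

*Proof.* We begin with two consequences of convexity:
$$T(p)\le(p-k+1)\,\sigma(p)\quad\text{for all }p\ge t,\tag{6}$$
$$\sigma(\ell)(\ell-k)\le4F.\tag{7}$$

For (6), we must show that $T(j)\ge T(p)\frac{p-j+1}{p-k+1}$ for all $j\le p$. This is clear if $j\ge k$. If $j<k$, then $T(k-1)>2T(t)$, and convexity gives
$$\frac{T(j)-T(t)}{t-j}\ge\frac{T(k-1)-T(t)}{t-k+1}\ge\frac{T(t)}{t-k+1}.$$
Hence $T(j)\ge T(t)\frac{t-j+1}{t-k+1}\ge T(p)\frac{p-j+1}{p-k+1}$.

For (7), suppose first that $T(\ell)\ge T(t)/2$. Then $\sigma(\ell)(\ell-k)\le T(k)\le4T(\ell)\le4F$. Otherwise convexity gives
$$\frac{\ell-k}{\ell-t}\le\frac{T(k)-T(\ell)}{T(t)-T(\ell)}\le4,$$
and (7) follows again.

Let $R=\mathrm{COST}^N(S_k)$. Theorem 3.1, Lemma 4.2(c) and (7) give
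$$R\le\alpha\big(2T(t)+8xF\big).\tag{8}$$
For $k\le p\le\ell$, Lemmas 4.2 and 4.3 give
$$\mathrm{COST}(S_p)\le xT(\ell)+\mathrm{COST}^N(S_p),\qquad\mathrm{HIT}(S_p)\le x\sigma(\ell)+\frac{\beta R}{p-k+1}.\tag{9}$$

**Part (a).** Since $t-k+1\le\ell-k$, inequalities (7) and (9) yield
$$\mathrm{COST}(S_t)\le xF+R,\qquad(t-k+1)\,\mathrm{HIT}(S_t)\le4xF+\beta R.$$
By (8), both right-hand sides are at most $A(T(t)+xF)$. By (6), $1/(t-k+1)\le\sigma(t)/T(t)$. This proves (a).

**Part (b).** Now (8) gives $R\le yF$, where $y=\alpha(2\Lambda+8x)$. By (6),
$$F=F_\ell(p)+\sigma(\ell)(p-t)\le2T(p)+\sigma(p)(p-k+1)\le3\sigma(p)(p-k+1).$$
So (9) gives $\mathrm{HIT}(S_p)\le(x+3\beta y)\,\sigma(p)$.

For the cost, put $F'=T(\ell)+2\sigma(\ell)(\ell-p)$, and note that $F'\le3T(p)$. If $p-t\le\ell-p$, then $F\le F'$, so $\mathrm{COST}^N(S_p)\le R\le3yT(p)$.

Otherwise $\ell-p<p-t$ and $\ell-t<2(p-t)$. Lemmas 2.1 and 4.3, applied to the reduced instance, give
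$$\mathrm{COST}^N(S_p)\le(\ell-p)\frac{\beta R}{p-k+1}\le\beta yF\,\frac{\ell-p}{p-t}\le\beta yF'\le3\beta y\,T(p).$$
In both cases $S_p$ is $(x+3\beta y)$-good, and $x+3\beta y\le A(\Lambda+3x)$. □

### 4.4 The Complete Algorithm

A single phase can multiply the inherited error by a constant larger than one. We therefore run phases in pairs, chosen so that the product of the two multipliers is small.

---

**Algorithm 2** Hierarchical ordering

**Input:** A dominant instance $(Q,w)$

1. Set $S_n\leftarrow V$ and $\ell\leftarrow n$.
2. While $\ell>0$, perform the following *round*:
   - Let $m$ be the largest $p\in\{0,\dots,\ell-1\}$ with $T(p)>\Lambda F_\ell(p)$. If there is none, let $m=-1$.
   - If $m+1<\ell$, run PHASE$(S_\ell,m+1)$ to define $S_{\ell-1},\dots,S_{m+1}$.
   - If $m\ge0$, run PHASE$(S_{m+1},m)$ to define $S_m$.
   - Set $\ell\leftarrow m$.

**Output:** The ordering whose prefixes are $S_0\subset S_1\subset\dots\subset S_n$

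---

*Proof of Theorem 4.1.* Let $x=6A^2$. We show by induction that $S_\ell$ is $x$-good at the start of each round. This holds for $S_n=V$.

Suppose first that $m=\ell-1$. Only the second phase runs, and $F_\ell(m)/T(m)<1/\Lambda$. By Lemma 4.4(a), $S_m$ is $A(1+x/\Lambda)$-good, and hence $x$-good.

Now suppose that $m+1<\ell$. By the choice of $m$, we have $T(m+1)\le\Lambda F_\ell(m+1)$. By Lemma 4.4(b), the intermediate sets of the first phase are $22A^3$-good. By Lemma 4.4(a), $S_{m+1}$ is $x_1$-good, where
$$x_1=A(1+\rho_1x),\qquad\rho_1=\frac{F_\ell(m+1)}{T(m+1)}\le2.$$
In particular $x_1\le13A^3$.

If $m\ge0$, then $S_m$ is $x_2$-good, where
$$x_2=A(1+\rho_2x_1),\qquad\rho_2=\frac{F_{m+1}(m)}{T(m)}\le\frac{2T(m+1)}{T(m)}\le2.$$
The choice of $m$ gives $\rho_1\rho_2\le2F_\ell(m)/T(m)<2/\Lambda$. Therefore
$$x_2=A+A^2\rho_2+A^2\rho_1\rho_2\,x\le3A^2+x/2=x.$$
This completes the induction, and every prefix is $22A^3$-good.

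There are at most $n$ phases. Each reduced instance is obtained from $K$ by one further matrix inversion, so it has polynomial bit length. Each phase therefore takes expected polynomial time. □

## 5 Networks and Matrices of Small Factor Width

We now derive the main results.

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $L$ be the Laplacian of a connected graph with $n\ge2$ vertices and positive conductances, and let $w>0$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $W^{-1/2}LW^{-1/2}$, and put $\tau(k)=\sum_{i>k}1/\lambda_i$ for $k\ge1$. Every set of $k\ge 1$ vertices costs at least $\tau(k)$. In expected polynomial time one can find an ordering whose prefixes satisfy, for all $1\le k\le n$,*
$$\mathrm{COST}(S_k)\le C\,\tau(k),\qquad\mathrm{HIT}(S_k)\le C\min_{1\le j\le k}\frac{\tau(j)}{k-j+1}.$$

*Proof.* The lower bound is eigenvalue interlacing. For the upper bound, put $\varepsilon=1/\max_s\mathrm{COST}(\{s\})$ and apply Theorem 4.1 to the dominant instance $(L+\varepsilon W,w)$. Its eigenvalues are $\mu_i=1/(\lambda_i+\varepsilon)$, so $T(j)\le\tau(j)$ for $j\ge1$.

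Fix $S\ne\emptyset$. Let $G$ and $G'$ be the matrices $G_S$ for $L$ and for $L+\varepsilon W$. Both are entrywise nonnegative. Each eigenvalue $g$ of $W^{1/2}GW^{1/2}$ is at most $\mathrm{COST}(S)\le1/\varepsilon$. The corresponding eigenvalue for $G'$ is $g/(1+\varepsilon g)\ge g/2$. So the cost for $L$ is at most twice the cost for $L+\varepsilon W$.

Next, Lemma 2.1 applied to the submatrix of $L$ on $V\setminus S$ shows that every entry of $Gw$ is at most $1/\varepsilon$. The resolvent identity then gives
$$Gw=G'w+\varepsilon G'WGw\le2G'w.$$
Thus $C=44A^3$ works. □

For a positive definite matrix $K$, the matrix $K-K_{VS}K_{SS}^{-1}K_{SV}$ is the residual of the Cholesky factorization after pivoting on $S$. It is also the error of the Nyström approximation with columns $S$.

**Theorem 5.2** *Let $K$ be positive definite, with eigenvalues $\mu_1\ge\dots\ge\mu_n$. Suppose that $K^{-1}$ has factor width at most two. In expected polynomial time one can find a pivot order whose residuals $E_k$ satisfy, for all $0\le k\le n$,*
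$$\mathrm{tr}\,E_k\le C\sum_{i>k}\mu_i,\qquad\|E_k\|_2\le C\min_{0\le j\le k}\frac{\sum_{i>j}\mu_i}{k-j+1}.$$

*Proof.* Boman, Chen, Parekh and Toledo [20] showed that a matrix of factor width at most two becomes diagonally dominant after scaling on both sides by a suitable positive diagonal matrix $Z$. Such a $Z$ can be found by linear programming.

Apply Theorem 4.1 with $Q=ZK^{-1}Z$ and $W=Z^2$. Then $W^{1/2}Q^{-1}W^{1/2}=K$ and $E_k=W^{1/2}G_{S_k}W^{1/2}$. The trace of $E_k$ is $\mathrm{COST}(S_k)$. Its norm is the spectral radius of $G_{S_k}W$, which is at most the largest absolute row sum, namely $\mathrm{HIT}(S_k)$. □

Factor width two cannot be replaced by three.

**Theorem 5.3** *For every integer $B\ge2$, there is a positive definite matrix $K$ of size $n=B^2+2$ with the following properties under unit weights.*

*(a) $K^{-1}$ has factor width at most three, and $\gamma\le3$. In particular, for each $k$ some set of size $k$ costs at most $1440\,T(k)$.*

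*(b) Every ordering has a prefix that costs at least $B/6$ times the optimum of the same size, and this optimum is positive.*

*Proof.* Let $m=B^2$, and let $u,v,z_1,\dots,z_m$ be orthonormal. Let $K$ be the Gram matrix of $u$, $v$ and the vectors
$$a_t=B^{-1/2}(u+v+\eta_tz_t),\qquad\eta_t^2=B^{t-m},\qquad1\le t\le m.$$

**Part (a).** Rescaling affects neither $\gamma$ nor the factor width, so we drop the factor $B^{-1/2}$. If $N$ contains both $u$ and $v$, the quadratic form of $K_{NN}^{-1}$ is
$$f_u^2+f_v^2+\sum_{a_t\in N}(f_t-f_u-f_v)^2/\eta_t^2.\tag{10}$$
Each square involves at most three variables. By the Cauchy–Schwarz inequality, the form is at most three times its diagonal part.

If $u\notin N$, consider the vectors $v$, $y=u+v$ and all the $a_t$. Their inverse Gram matrix has the form
$$f_v^2+(f_y-f_v)^2+\sum_t(f_t-f_y)^2/\eta_t^2,$$
which is dominant. By Lemma 2.1, $K_{NN}^{-1}$ is dominant as well. The case $v\notin N$ is symmetric. So $\gamma\le3$, and Theorem 3.1 gives the last claim.

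**Part (b).** Put $\delta_t=\eta_t^2/B$. Suppose that the ordering starts with $u$ or $v$. Every $a_t$ then pays at least $1/B$, so the first prefix costs at least $B$. The set $\{a_1\}$ costs at most
$$2+\sum_t\|a_t-a_1\|^2\le2+4\delta_m\le4.$$
The ratio is at least $B/4$.

Suppose instead that the ordering starts with $a_t$, and consider its prefix of size $n-t$. The optimum at this size is at most $2\delta_t$, as we see by omitting $a_1,\dots,a_t$. The prefix contains $a_t$. So either it omits some $a_s$ with $s>t$, or it keeps exactly one of the $t+1$ vectors $u,v,a_1,\dots,a_{t-1}$. This leaves three cases.

- It omits some $a_s$ with $s>t$. Then it costs at least $\delta_s\ge B\delta_t$.
- It omits both $u$ and $v$. Then its span is orthogonal to $u-v$, and it costs at least $1\ge B\delta_t$.
- Up to exchanging $u$ and $v$, it equals $\{v,a_t,\dots,a_m\}$. By (10), the vector $u$ pays $\big(1+\sum_{s\ge t}\eta_s^{-2}\big)^{-1}\ge\eta_t^2/3=B\delta_t/3$.

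In each case the ratio is at least $B/6$. □

## 6 Conclusions

One ordering is within a constant factor of the spectral lower bound at every level. This holds on every electrical network, and for every positive definite matrix whose inverse has factor width at most two. It fails at factor width three.

Two questions remain. The first is the best value of the constant. The second is whether such an ordering can be computed with near-linear work and few parallel rounds, as it can on RHSTs [1]. Our algorithm uses eigendecompositions, determinant local search and determinantal sampling, and each would need a faster replacement.

## References

[1] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Parallel and efficient hierarchical k-median clustering. NeurIPS, 2021.

[2] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[3] G. Lin, C. Nagarajan, R. Rajaraman, D. Williamson. A general approach for incremental approximation and hierarchical clustering. SIAM J. Comput., 2010.

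[4] M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. Algorithmica, 2008.

[5] A. Czumaj, S. H.-C. Jiang, Y. Jin, J. Lou, W. Wang. Fully scalable MPC algorithms for Euclidean clustering: constant approximation in constant rounds. arXiv:2604.00954.

[6] S. Patterson, B. Bamieh. Leader selection for optimal network coherence. CDC, 2010.

[7] H. Li, R. Peng, L. Shan, Y. Yi, Z. Zhang. Current flow group closeness centrality for complex networks. WWW, 2019.

[8] S. Mahalanabis, D. Štefankovič. Subset selection for Gaussian Markov random fields. arXiv:1209.5991.

[9] M. Fornace, M. Lindsey. Column and row subset selection using nuclear scores. arXiv:2407.01698.

[10] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.

[11] V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.

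[12] M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. NeurIPS, 2020.

[13] M. Colbrook. Nyström error beyond M-matrices: a minimal diagonally dominant obstruction. arXiv:2607.19282.

[14] N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394.

[15] L. Grigori, Z. Xue. Incremental column subset selection via conditional determinantal point processes. arXiv:2609.20556.

[16] L. Avena, A. Gaudillière. Two applications of random spanning forests. J. Theoret. Probab., 2018.

[17] D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. Israel J. Math., 2012.

[18] M. Gu, S. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J. Sci. Comput., 1996.

[19] M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the k-median problem. J. Comput. Syst. Sci., 2002.

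[20] E. Boman, D. Chen, O. Parekh, S. Toledo. On factor width and symmetric H-matrices. Linear Algebra Appl., 2005.

[21] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. Probability Surveys, 2006.

[22] Graph augmentation for minimizing effective resistances using column subset selection. arXiv:2612.12105.

## A Additional Related Works

**Euclidean inputs.** For a fixed $k$, a constant-factor approximation in a constant number of MPC rounds is now known [5]. That result concerns a different objective and is independent of ours.

**Greedy selection.** The electrical objective is supermodular [8, 9]. The resulting $1-1/e$ guarantee for the greedy algorithm concerns the decrease in cost. It gives no constant factor for the remaining cost, as the star in Section 1 shows. The extension of supermodularity to diagonally dominant matrices was raised in [14] and refuted in [13]. Our proofs do not use supermodularity.

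**Column selection.** The equivalence between the electrical objective and column subset selection appears in [8, 9, 22]. Grigori and Xue [15] study the selection of columns of a general matrix in stages.

**Origin of the tools.** Local maximization of a determinant is the basis of strong rank-revealing factorizations [18]. The plan of Theorem 3.1, which keeps a well-separated set and then discards a few of its members, follows the $k$-median rounding of [19].

The reduced instance combines Kron reduction with mass lumping. The bounds on $\bar Q|g|$ in Lemma 4.2 are a discrete form of Kato's inequality.

For networks, the sample in Lemma 4.3 is the root set of a random spanning forest. Avena and Gaudillière [16] computed its expected hitting times and coupled these forests across scales. Building a hierarchy from fine to coarse in geometrically spaced phases goes back to [3, 4].
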